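# Hyponormal Roots of Real Polynomials and the Complex Moment Hierarchy without a Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a hyponormal operator that satisfies the equation of a real algebraic curve, with adjoints written on the left. We prove that it is subnormal if the curve has no nested parts and encloses no quadrature domain. The degree and the singularities of the curve are arbitrary. For irreducible curves without nested parts, noncircular quadrature domains are exactly the exceptions, and there no finite order of hyponormality implies subnormality. For nested curves with no circular component, $(c-1)$-hyponormality suffices, where $c$ is a topological crossing number. This is optimal for every even $c$. Consequently, the hyponormality constraint that Josz added to the complex moment hierarchy can replace the sphere constraint as a guarantee of convergence. This extends to any number of variables that each range over a curve, with arbitrary coupling constraints.

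## 1. Introduction

Consider minimizing a real-valued polynomial $f(z,\bar z)$ over a compact semialgebraic subset of $\mathbb C^n$. The complex hierarchy of Josz and Molzahn [9] certifies lower bounds using squared moduli of holomorphic polynomials. It converges when one constraint is a sphere [4], and it can fail otherwise. Josz [8] proposed to strengthen it by requiring the shift operators to be hyponormal. In one variable, this is the semidefinite constraint
$$
\begin{pmatrix} M_d(y)&M_d(\bar z y)\\ M_d(zy)&M_d(|z|^2y)\end{pmatrix}\succcurlyeq0 \tag{1.1}
$$
on the moment and localizing matrices. Hyponormal matrices are normal, which is what makes the extraction of minimizers possible in [8]. Wang [14] later proved generic finite convergence over the sphere for a jointly hyponormal hierarchy. In these works, asymptotic convergence is inherited from the unstrengthened hierarchy. We ask when hyponormality itself produces convergence.

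In the limit, the shift acts on an infinite-dimensional space, and the question belongs to operator theory. Let $\rho=\sum\rho_{ij}z^i\bar z^j$ be real-valued. Call a bounded operator $T$ a *root* of $\rho$ if
$$
\sum\rho_{ij}\,T^{*j}T^i=0 .
$$
Is every hyponormal root subnormal?

The roots for the real line and the unit circle are the self-adjoint operators and the isometries. They correspond to the Hankel and Toeplitz data of [8]. Putinar and Scheiderer [10] found a class of equations, including ellipses, all of whose roots are subnormal. They also showed that nonnormal matrix roots exist whenever $\rho(a,\bar b)=0$ for two distinct points $a,b$ of the curve. By Putnam's theorem [11], a hyponormal operator is normal if its spectrum has zero area, but the spectrum of a root may fill the regions enclosed by the curve. Finally, if $\rho$ has degree $d$ and contains the monomial $\bar z^d$, then division by $\rho$ and the Bram–Halmos criterion [2] show that $(d-1)$-hyponormal roots are subnormal. We replace $d$ by a topological quantity, which equals $2$ for a Jordan curve.

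The exceptions are quadrature domains [1]. These also arise for subnormal operators with finite-rank self-commutator [15] and as obstructions to polyanalytic approximation [3]. Our main tool is the analytic continuation of resolvent vectors into the spectrum. It is related in spirit to the work of Gustafsson and Putinar [6] on the exponential transform, which corresponds to self-commutators of rank one. No rank or trace assumption is made here.

Section 2 lists the results and Section 3 gives the background. Section 4 solves the moment problem, and Section 5 applies the solution to the hierarchy. Section 6 contains examples, including those that prove optimality, and Section 7 concludes.

## 2. Contributions

1. We prove that hyponormal roots are subnormal on curves without nesting that enclose no quadrature domain. A noncircular quadrature domain defeats every finite order of hyponormality (Theorem 4.1).
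2. For nested curves, we give an order of hyponormality that forces subnormality. It is independent of the degree, and optimal for every even crossing number (Theorem 4.2).
3. We prove convergence of the hyponormal hierarchy without a sphere constraint, in one and several variables (Theorem 5.1).
4. We determine exactly when that hierarchy converges on a compact irreducible curve without nesting (Corollary 5.2).

## 3. Hyponormality and real curves

Inner products are linear in the first variable. We write $\zeta$ for $\bar z$, regarded as an independent variable. For $f\in\mathbb C[z,\zeta]$, put $f^*(z,\zeta)=\overline{f(\bar\zeta,\bar z)}$ and $f(\lambda)=f(\lambda,\bar\lambda)$. We call $f$ *real* if $f=f^*$. Let $V_k$ be the space of polynomials of degree at most $k$ in $\zeta$, and let $\mathcal P_k=V_k\cap\mathbb C[\zeta]$.

A bounded operator $T$ is

- *subnormal* if it has a normal extension;
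- *$k$-hyponormal* if $\sum_{i,j=0}^k\langle T^ix_j,T^jx_i\rangle\ge0$ for all vectors $x_0,\dots,x_k$;
- *hyponormal* if it is $1$-hyponormal, that is, if $T^*T\succcurlyeq TT^*$.

Each vector $x$ defines a linear functional by $L_x(z^i\zeta^j)=\langle T^ix,T^jx\rangle$. The operator is subnormal if and only if every $L_x$ is integration against a compactly supported positive measure [10, Proposition 3.7].

Conversely, let $L$ be a functional that vanishes on the multiples of $\rho$ and satisfies $L(PP^*)\ge0$ for $P\in V_k$. Suppose that multiplication by $z$ is bounded on $\mathbb C[z]$ for the seminorm $L(pp^*)^{1/2}$. It then defines a $k$-hyponormal root of $\rho$, called the *shift* of $L$.

A nonconstant real polynomial $\rho$ is *reduced* if it has no repeated factor and no factor $z-a$. A *circular factor* is a real irreducible factor whose leading form is a constant times a power of $z\zeta$. Irreducibility is always meant over $\mathbb C$. A generic real polynomial of given degree is reduced and has no circular factor.

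Let $\rho$ be reduced and let $X=\{\lambda:\rho(\lambda)=0\}$. For compact $Y\subset\mathbb C$, the *faces* of $Y$ are the components of $\mathbb C\setminus Y$. We write $\Omega_\infty$ for the unbounded face and put $\widehat Y=\mathbb C\setminus\Omega_\infty$. The components of the interior of $\widehat Y$ are the *holes*. They are simply connected.

A compact semialgebraic set $Y$ is *admissible* if $Y=X\cap\widehat Y$. For example, $Y=X\cap\{|z|\le R\}$ is admissible. Every root of norm at most $R$ has its spectrum in this $\widehat Y$, because its approximate eigenvalues lie in $X$.

Fix an admissible $Y$. Let $E$ be a finite set containing the boundary of $Y$ relative to $X$, and the zeros of the leading coefficient and of the discriminant of $\rho$ with respect to $\zeta$. Outside $E$, the solutions $\zeta=s(\lambda)$ of $\rho(\lambda,\zeta)=0$ are distinct, locally holomorphic and nonconstant. We call them *branches*. The components of $Y\setminus E$ are analytic curves, called *edges*. Along an edge, exactly one branch $S$ satisfies $S(\lambda)=\bar\lambda$. It is the *Schwarz function* of the edge.

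The *depth* $\delta(\Omega)$ of a face is the least number of edge crossings needed to reach it from $\Omega_\infty$ within $\mathbb C\setminus E$. The *crossing number* is
$$
c(Y)=\max\{\delta(\Omega)+\delta(\Omega')+1\},
$$
where $\Omega,\Omega'$ range over the faces on the two sides of an edge. We set $c(Y)=1$ if there are no edges. Thus every edge is crossed by a path from infinity to infinity that meets $Y$ at most $c(Y)$ times. Straight paths show that $c(Y)\le\deg\rho$. We call $Y$ *unnested* if $c(Y)\le2$, which means that every edge borders $\Omega_\infty$.

A bounded domain $D$ is a *quadrature domain* if some function meromorphic in $D$ has continuous boundary values $\bar\lambda$ on $\partial D$. A simply connected $D$ has this property if and only if its Riemann map $\mathbb D\to D$ is rational [1].

## 4. Moment problem on a curve

In both theorems, $\rho$ is reduced and $Y$ is admissible.

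**Theorem 4.1.** *Assume that $Y$ is unnested.*

(a) *If no hole is a quadrature domain, then every hyponormal root of $\rho$ with spectrum in $\widehat Y$ is subnormal, and each $L_x$ is a positive measure on $Y$.*

(b) *If some hole is a quadrature domain other than a disc, then for every $k$ there is a $k$-hyponormal root with spectrum in $\widehat Y$ that is not subnormal.*

**Theorem 4.2.** *Assume that $\rho$ has no circular factor and that $k\ge\max\{1,c(Y)-1\}$. Then every $k$-hyponormal root with spectrum in $\widehat Y$ is subnormal, and each $L_x$ is a positive measure on $Y$. For every even $c\ge2$, there are such $\rho$ and $Y$ with $c(Y)=c$ for which $k=c-2$ does not suffice.*

*Proof of both theorems.* The negative statements are proved in Examples 6.2 to 6.4. We prove the positive ones together, taking $k=1$ for Theorem 4.1. Fix the root $T$ and a vector $x$, and write $L=L_x$.

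**Step 1. An identity for resolvent vectors.** Extend $L$ by $L(ab^*)=\langle a(T)x,b(T)x\rangle$ for rational functions $a(z),b(z)$ with poles outside $\widehat Y$. The extension vanishes on multiples of $\rho$. By $k$-hyponormality, the form $\langle P,Q\rangle=L(PQ^*)$ is positive semidefinite on the functions $\sum_{j\le k}a_j(z)\zeta^j$. Let $\mathcal H$ be the resulting Hilbert space.

Put $A_{\lambda\mu}(z)=(\rho(z,\bar\mu)-\rho(\lambda,\bar\mu))/(z-\lambda)$. There is a polynomial $B$ in $z,\zeta,\lambda,\bar\mu$ such that
$$
\rho=\rho(\lambda,\bar\mu)+(z-\lambda)A_{\lambda\mu}+(\zeta-\bar\mu)A_{\mu\lambda}^*+(z-\lambda)(\zeta-\bar\mu)B. \tag{4.1}
$$
For $\lambda,\mu\in\Omega_\infty$ and $F,G\in\mathcal P_k$, consider the vectors
$$
u=\frac{F(\zeta)}{z-\lambda},\qquad v=\frac{G(\zeta)}{z-\mu}.
$$
Write $F=F(\bar\mu)+(\zeta-\bar\mu)F_1$ and $G^*=\overline{G(\bar\lambda)}+(z-\lambda)G_1$. Multiplying (4.1) by $uv^*$ and applying $L$ gives
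$$
\rho(\lambda,\bar\mu)\langle u,v\rangle+\overline{G(\bar\lambda)}\,\langle u,A_{\mu\lambda}\rangle+F(\bar\mu)\langle A_{\lambda\mu},v\rangle+\Pi(F,G)=0, \tag{4.2}
$$
where
$$
\Pi(F,G)=L\big(F_1G^*A_{\lambda\mu}+FG_1A_{\mu\lambda}^*+FG^*B\big).
$$
This expression is polynomial in $\lambda,\bar\mu$ and sesquilinear in $F,G$. By (4.1), for all $\lambda,\mu\in\mathbb C$,
$$
\rho(\lambda,\bar\mu)=F(\bar\mu)=G(\bar\lambda)=0\quad\Longrightarrow\quad\Pi(F,G)=L(F_1G_1\rho)=0. \tag{4.3}
$$

**Step 2. Analytic continuation.** Consider germs of holomorphic maps $\lambda\mapsto(F_\lambda,u(\lambda))\in\mathcal P_k\times\mathcal H$ at arbitrary points of $\mathbb C$. Call two germs $(F,u)$ and $(G,v)$ *compatible* if (4.2) holds for all $\lambda,\mu$ near their respective base points. By Zorn's lemma, the germs $(F_\lambda,F_\lambda/(z-\lambda))$ at points of $\Omega_\infty$ lie in a maximal set $\mathcal S$ of germs that are compatible with themselves and with one another.

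Identity (4.2) is sesquilinear in the two germs, holomorphic in $\lambda$ and antiholomorphic in $\mu$. By maximality, $\mathcal S$ is therefore closed under linear combinations with holomorphic coefficients. It is also closed under division by a scalar germ when the quotient is holomorphic, and under any analytic continuation that exists. For the last assertion, continue one variable at a time.

Taking two equal germs and $\lambda=\mu$ in (4.2) gives $|\rho(\lambda)|\,\|u\|^2\le C|F|\,\|u\|+C|F|^2$, where $|F|$ is a coefficient norm. Hence, on bounded sets,
$$
\|u(\lambda)\|\le C|F_\lambda|/|\rho(\lambda)|. \tag{4.4}
$$
In particular, a germ of $\mathcal S$ is determined by its first entry.

Now let $F$ be holomorphic near $\lambda_0$, and assume one of the following:

1. $\rho(\lambda_0)\ne0$;
2. $\lambda_0$ lies on an edge and $F_\lambda(S(\lambda))\equiv0$.

We claim that there is a disc around $\lambda_0$ such that any germ $(F,u)\in\mathcal S$ based in the disc extends to the whole disc.

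In both cases, the functions
$$
a(\lambda,\mu)=-\frac{F_\lambda(\bar\mu)A_{\lambda\mu}}{\rho(\lambda,\bar\mu)},\qquad b(\lambda,\mu)=-\frac{\Pi(F_\lambda,F_\mu)}{\rho(\lambda,\bar\mu)}
$$
are holomorphic in $(\lambda,\bar\mu)$ for $\lambda,\mu$ within some distance $3r$ of $\lambda_0$. Indeed, in the second case $\rho(\lambda,\bar\mu)$ is a unit times $\bar\mu-S(\lambda)$. Its zero set is symmetric in $\lambda,\mu$, so both numerators vanish on it by (4.3). Identity (4.2) becomes
$$
\langle u(\lambda),u(\mu)\rangle=\langle u(\lambda),a(\mu,\lambda)\rangle+\langle a(\lambda,\mu),u(\mu)\rangle+b(\lambda,\mu).
$$
Lemma A.1, applied with radius $2r$, proves the claim for the disc of radius $r$.

**Step 3. Obstructed branches.** For $\lambda\notin Y\cup E$, let $\mathcal A_\lambda$ be the $\mathbb C$-algebra of germs generated by the coordinate and the branches. Let $\mathbb F_\lambda$ be its field of fractions. Elements of $\mathcal A_\lambda$ continue along every path in $\mathbb C\setminus E$, and we identify these fields along such paths.

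Let $W_\lambda$ consist of the $F\in\mathbb F_\lambda\otimes\mathcal P_k$ such that $\alpha F$ is the first entry of a germ of $\mathcal S$ at $\lambda$, for some nonzero $\alpha\in\mathcal A_\lambda$. We may always take $\alpha F$ with coefficients in $\mathcal A_\lambda$. The set $W_\lambda$ is an $\mathbb F_\lambda$-subspace, and we denote its annihilator by $N_\lambda$. For a branch $s$, put $\mathrm{ev}_s(F)=F(s)$. Any set of at most $k+1$ of these functionals is linearly independent.

On $\Omega_\infty\setminus E$ we have $N_\lambda=0$. In a bounded face $\rho(\lambda)\ne0$, so Step 2 shows that continuation within the face preserves $N_\lambda$. Continuation across an edge preserves $W_\lambda\cap\ker\mathrm{ev}_S$, and hence its annihilator $N_\lambda+\mathbb F_\lambda\,\mathrm{ev}_S$.

Choose a set of branches $\Sigma_\lambda$ of least cardinality such that
$$
N_\lambda\subset\operatorname{span}\{\mathrm{ev}_s:s\in\Sigma_\lambda\}.
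$$
By induction on the depth, $|\Sigma_\lambda|\le\delta(\Omega)$ for $\lambda\in\Omega$. Suppose that the span associated with another set $\Sigma'$ contains $N_\lambda$, and that $|\Sigma_\lambda\cup\Sigma'|\le k+1$. By linear independence, the span associated with $\Sigma_\lambda\cap\Sigma'$ also contains $N_\lambda$. Thus $\Sigma_\lambda\subset\Sigma'$.

We use this observation twice. First, $2\delta(\Omega)\le c(Y)\le k+1$. So $\Sigma_\lambda$ is unique, and it is therefore invariant under continuation within a face. Second, let $\Sigma,\Sigma'$ be the sets on the two sides of an edge. Then $|\Sigma\cup\Sigma'\cup\{S\}|\le c(Y)\le k+1$. The observation gives $\Sigma\subset\Sigma'\cup\{S\}$, and likewise with the sides exchanged. Hence
$$
\Sigma\setminus\{S\}=\Sigma'\setminus\{S\}. \tag{4.5}
$$

**Step 4. No branch is obstructed.** We show that every $\Sigma_\lambda$ is empty.

In the setting of Theorem 4.1(a), each bounded face is a hole $D$ with finitely many points removed, and its depth is $1$. If $\Sigma_\lambda\ne\emptyset$ there, it consists of one branch, single-valued on $D\setminus E$. By (4.5), this branch is the Schwarz function of every edge of $\partial D$. It is algebraic, so it is meromorphic in $D$. At a point of $E\cap\partial D$, its Puiseux expansion has a limit in each sector of $D$, and the edges bounding the sector show that this limit is $\bar\lambda$. Thus $D$ is a quadrature domain, contrary to the hypothesis.

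In the setting of Theorem 4.2, let $\mathcal B=\{(\lambda,s(\lambda)):\lambda\notin Y\cup E,\ s\in\Sigma_\lambda\}$. Remove from the complex curve $\rho=0$ the fibres over $E$ and the points $(\lambda,\bar\lambda)$. By (4.5), the indicator of $\mathcal B$, defined over the faces, extends to a locally constant function on what remains.

Suppose that $\mathcal B$ meets the curve of an irreducible factor $q$, with compact Riemann surface $\mathcal R$. The function $z$ is bounded on $\mathcal B$ and unbounded on $\mathcal R$. So the removed points disconnect $\mathcal R$. In particular, $q$ and $q^*$ have infinitely many common zeros, and we may take $q$ real.

The fixed set of the involution $(z,\zeta)\mapsto(\bar\zeta,\bar z)$ then divides $\mathcal R$ into two connected halves, which the involution exchanges. The set $\mathcal B$ is dense in one of them. Hence $z$ is bounded on one half and $\zeta$ on the other. The points at infinity of $q=0$ therefore lie on the two coordinate axes. The leading form of $q$ is thus a monomial, and since it is real, $q$ is circular. This is again a contradiction.

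We conclude that $N_\lambda=0$ everywhere. In bounded faces, (4.4) allows us to divide out the scalar multipliers $\alpha$, and uniqueness glues the resulting germs. We obtain holomorphic functions
$$
u_F:\mathbb C\setminus(Y\cup E)\to\mathcal H\qquad(F\in\mathcal P_k),
$$
linear in $F$, such that $u=u_F(\lambda)$ and $v=u_G(\mu)$ always satisfy (4.2). By Step 2, $u_{\zeta-S(\lambda)}(\lambda)$ is holomorphic across each edge. From now on, $u$ denotes $u_1$.

**Step 5. Jumps across the edges.** By (4.4), $u$ grows at most like the inverse distance to an edge. It therefore has boundary values on both sides, in the sense of distributions. A function of such growth continues holomorphically across the edge if its two boundary values agree [7, Section 3.1]. Orient the edges, and write $[\,\cdot\,]$ for the left boundary value minus the right one.

For $h\in\mathbb C[\zeta]$, put $\ell_\lambda(h)=\langle u(\lambda),h^*\rangle$. We claim that
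$$
[\ell_\lambda(h)]=h(\bar\lambda)\,[\ell_\lambda(1)]. \tag{4.6}
$$
By division and Lagrange interpolation, $h-h(S(\lambda))$ is locally a combination, with holomorphic coefficients, of the polynomials
$$
\zeta^j\rho(\lambda,\zeta)\quad(j\ge0),\qquad \frac{\rho(\lambda,\zeta)}{\zeta-s(\lambda)}\quad(s\ne S).
$$
It suffices to show that $\ell_\lambda$ has no jump on either family.

For $F=G=1$ and large $\mu$, identity (4.2) says that $\langle u(\lambda),\rho(z,\bar\lambda)/(z-\mu)\rangle$ is a polynomial in $\lambda$ of bounded degree. Expanding at $\mu=\infty$ settles the first family.

For the second, take $\mu=\overline{s(\lambda)}$, so that the polynomial in question is $A_{\mu\lambda}^*$. Since $s$ is nonconstant, $\mu\notin Y\cup E$ for a dense set of $\lambda$. Apply (4.2) with $G=1$, once with $F=1$ and once with $F=\zeta-S(\lambda)$. The first term vanishes both times. Eliminating $\langle A_{\lambda\mu},u(\mu)\rangle$ gives
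$$
\ell_\lambda(A_{\mu\lambda}^*)=\frac{\langle u_{\zeta-S(\lambda)}(\lambda),A_{\mu\lambda}\rangle+\Pi(\zeta-S(\lambda),1)}{s(\lambda)-S(\lambda)}-\Pi(1,1).
$$
The right side is holomorphic across the edge. This proves (4.6).

For $\varphi\in C_c^\infty(Y\setminus E)$, define
$$
J\varphi=\frac1{2\pi i}\int\varphi\,[u]\,d\lambda\in\mathcal H,\qquad \nu(\varphi)=\langle J\varphi,1\rangle .
$$
Take the jump in $\lambda$ of (4.2) with $F=1$. On an edge we have $A_{\mu\lambda}^*(\bar\lambda)=-\rho(\lambda,\bar\mu)/(\bar\lambda-\bar\mu)$. Moreover, for almost every $\mu$, the function $\rho(\cdot,\bar\mu)$ has no zero on $Y\setminus E$ and can be divided out. By (4.6) and continuity in $\mu$,
$$
\langle J\varphi,u_G(\mu)\rangle=\nu\!\left(\varphi\,\frac{\overline{G(\bar\lambda)}}{\bar\lambda-\bar\mu}\right)\qquad(\mu\notin Y\cup E). \tag{4.7}
$$

**Step 6. The measure.** Expanding (4.7) at $\mu=\infty$ gives
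$$
\langle J\varphi,P\rangle=\nu(\varphi\bar P)\qquad(P\in V_k).
$$
For $G=1$, the conjugate of the right side of (4.7) is a Cauchy transform. Taking its jump in $\mu$ and using the Plemelj formula gives
$$
\langle J\varphi,J\psi\rangle=\nu(\varphi\bar\psi).
$$
Thus the distribution $\nu$ is a positive Radon measure on $Y\setminus E$, and $J$ extends to an isometry $L^2(\nu)\to\mathcal H$. We have $J^*P=P|_Y$ for $P\in V_k$. The case $P=1$ shows that $\nu$ is finite. With the orthogonal projection $\pi=I-JJ^*$, the functional $L'=L-\nu$ satisfies
$$
L'(PP^*)=\|\pi P\|^2\ge0\qquad(P\in V_k).
$$

The function $w=\pi u$ has no jumps, because $\pi J=0$. It is therefore holomorphic on $\mathbb C\setminus E$. For small $\eta>0$, the function $|\rho|^{-\eta}$ is locally integrable, and by (4.4) so is $\|w\|^\eta$. The latter is subharmonic off $E$, so $\|w(\lambda)\|^\eta\le C\operatorname{dist}(\lambda,E)^{-2}$ near $E$. Hence $ew$ is entire for some nonzero polynomial $e$. Integrating over a large circle, we find
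$$
\pi(ep)=\text{const}\cdot\oint e(\lambda)p(\lambda)w(\lambda)\,d\lambda=0\qquad(p\in\mathbb C[z]).
$$
By Lemma B.1, $L'$ is a finitely atomic positive measure. So $L=\nu+L'$ is a compactly supported positive measure.

Its support lies in $X$, because $L(\rho^2)=0$. For $p\in\mathbb C[z]$ we have $L(|p|^{2j})=\|p(T)^jx\|^2$, so the spectral radius formula gives $|p|\le\max_Y|p|$ on the support. The support therefore lies in $X\cap\widehat Y=Y$. Since $x$ was arbitrary, $T$ is subnormal. ∎

## 5. Hierarchy

Consider a nonempty feasible set
$$
K=\{z\in\mathbb C^n:\ \rho_i(z_i)=0\ \ (1\le i\le n),\ \ g_j(z)\ge0\ \ (1\le j\le m)\}.
$$
The $\rho_i$ are reduced, $g_1=R^2-\sum|z_i|^2$, and the other $g_j$ are arbitrary real polynomials. Let $Y_i$ be the part of the curve $\rho_i=0$ cut out by $|z_i|\le R$ and by those $g_j$ that depend on $z_i$ alone.

Let $Q_k$ be the cone of polynomials
$$
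\sum_j\sigma_jg_j+\sum_i\big(\tau_i+h_i\,\rho_i(z_i)\big).
$$
Here $h_i$ is a real polynomial, $\sigma_j$ is a sum of terms $|p|^2$, and $\tau_i$ is a sum of terms $|p_0+\bar z_ip_1+\dots+\bar z_i^kp_k|^2$, with all $p$'s holomorphic.

The *$k$-hyponormal hierarchy* maximizes $\gamma$ subject to $f-\gamma\in Q_k$, with degree bounds tending to infinity and $k$ fixed. Its moment values lie between these values and $\min_Kf$. For $k=1$, the moment side has one block (1.1) per variable, as in the first hierarchy of [14]. These blocks are principal submatrices of the constraints of [8], so convergence passes to that hierarchy too.

**Theorem 5.1.** *Assume that each $Y_i$ is admissible and that one of the following holds.*

(a) *$n=1$, and $\rho_1,Y_1,k$ satisfy the hypotheses of Theorem 4.2, or those of Theorem 4.1(a) with $k=1$.*

(b) *$k=1$, each $Y_i$ equals $\partial\widehat Y_i$, and for each $i$ either no hole of $Y_i$ is a quadrature domain or $\rho_i$ is the equation of a circle.*

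*Then $Q_k$ contains every real polynomial that is positive on $K$. In particular, the hierarchy converges for every objective.*

*Proof.* The cone $Q_k$ contains $g_1$ and is stable under multiplication by $|p|^2$. So it contains $R^{2|\alpha|}-|z^\alpha|^2$ for all $\alpha$. Together with the squares $|z^\alpha+\omega z^\beta|^2$, $|\omega|=1$, this shows that $1$ is an order unit.

Suppose that $f>0$ on $K$ and $f\notin Q_k$. By separation, there is a functional $L\ge0$ on $Q_k$ with $L(1)=1$ and $L(f)\le0$. Complete $\mathbb C[z_1,\dots,z_n]$ for the form $L(p\bar q)$. Multiplication by $z_i$ is then a bounded $k$-hyponormal root $T_i$ of $\rho_i$. Its approximate eigenvalues lie in $Y_i$, so its spectrum lies in $\widehat Y_i$.

By Section 4, all the functionals $L_x$ of $T_i$ are positive measures on $Y_i$. For a circle, this follows instead from the subnormality of isometries and the last paragraph of Step 6. In case (a), $L$ is therefore a probability measure on $K$, which contradicts $L(f)\le0$.

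In case (b), polarization shows that for every polynomial $P$, the map $h\mapsto L(P\,h(z_i))$ is continuous for the supremum norm on $Y_i$. By the Walsh–Lebesgue theorem [5], real parts of holomorphic polynomials are dense in $C_{\mathbb R}(\partial\widehat Y_i)$. Exponentiating, we see that every continuous $h\ge0$ on $Y_i$ is a uniform limit of functions $|p|^2$. Approximating one factor at a time gives
$$
L\big(g\,h_1(z_1)\cdots h_n(z_n)\big)\ge0
$$
for $g\in\{1,g_1,\dots,g_m\}$ and all real polynomials $h_i\ge0$ on $Y_i$.

The products $h_1\cdots h_n$ generate an Archimedean semiring. By the Archimedean Positivstellensatz [10, Theorem 2.6], the module generated over it by $1,g_1,\dots,g_m$ contains every polynomial positive on $K$. It contains $f-\varepsilon$ for small $\varepsilon>0$, so $L(f)\ge\varepsilon$. This is a contradiction. ∎

**Corollary 5.2.** *Let $n=1$ and let $\rho$ be irreducible, with $X$ nonempty, compact and unnested. Let the only inequality be $R^2-|z|^2\ge0$, valid on $X$. The hyponormal hierarchy converges for every objective if and only if no hole of $X$ is a quadrature domain other than a disc. In the exceptional case, the $k$-hyponormal hierarchy fails for every $k$.*

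*Proof.* If a hole is a disc, irreducibility makes $\rho$ the equation of a circle. Sufficiency therefore follows from Theorem 5.1.

In the exceptional case, take $k\ge1$ and the functional $L$ of Example 6.2 or 6.3, normalized by $L(1)=1$. Its shift is hyponormal, so its norm equals its spectral radius, which is at most $R$. Hence $L\ge0$ on $Q_k$. Since $L$ is not a positive measure on $X$, we have $L(f)<0$ for some polynomial $f>0$ on $X$. All relaxation values for $f$ are at most $L(f)$. ∎

## 6. Examples

The table lists the situations treated below.

| Curve | Order $k$ needed to force subnormality | Example |
|---|---|---|
| Fermat curve of even degree, convex polygon | at most $1$ | 6.1 |
| Noncircular quadrature domain, no cusp | no finite order | 6.2 |
| Quadrature domain with a cusp | no finite order | 6.3 |
| Two suitably placed nests of $\delta$ ellipses | exactly $2\delta-1$ | 6.4 |

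**Example 6.1 (Fermat curves and polygons).** Write $z=x+iy$. Theorem 4.2 applies with $k=1$ to $x^{2d}+y^{2d}=1$ for all $d\ge2$. It also applies to the boundary of a convex polygon, with $\rho$ the product of the equations of the sides.

Hyponormality cannot be dropped. For $d=2$ we have $\rho=(z^4+6z^2\zeta^2+\zeta^4)/8-1$, and the nonnormal matrix $\begin{pmatrix}1&1\\0&-1\end{pmatrix}$ is a root.

In the next two examples, $k$ is arbitrary and $D$ is a hole that is a quadrature domain but not a disc. Its Riemann map $\phi$ is rational of degree $d\ge2$. The reflected function $\phi^\#(t)=\overline{\phi(1/\bar t)}$ has $d$ poles, all in $\mathbb D$. Let $\beta$ be its denominator. For $f\in\mathbb C[z,\zeta]$, put $\tilde f=f(\phi,\phi^\#)$. Then $\tilde\rho=0$, and $\beta^k\tilde P$ is holomorphic on $\overline{\mathbb D}$ for $P\in V_k$. Let $\theta$ be normalized arc length on the unit circle.

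**Example 6.2 (No cusp).** Assume that $\phi'$ has no zero on the unit circle. We use an index count of the kind found in [13]. For $t=re^{i\vartheta}$ with $r\uparrow1$,
$$
\phi(1/\bar t)-\phi(t)=(1/r-r)\,e^{i\vartheta}\big(\phi'(e^{i\vartheta})+o(1)\big).
$$
So $\phi^\#-\bar\phi$ has winding number $-1$ on $|t|=r$. Its poles contribute $-d\ne-1$. It therefore vanishes at some $t_0\in\mathbb D$ with $\beta(t_0)\ne0$.

Put $a=\phi(t_0)\in D$. Then $f(a)=\tilde f(t_0)$ for all $f$, and Cauchy's formula gives $|P(a)|^2\le C\int|\tilde P|^2d\theta$ on $V_k$. Set
$$
L(f)=\int\tilde f\,d\theta-\varepsilon f(a).
$$
This functional vanishes on multiples of $\rho$. For small $\varepsilon>0$, $L(PP^*)$ is comparable to $\int|\tilde P|^2d\theta$ on $V_k$. Its shift is thus a $k$-hyponormal root with spectrum in $\widehat Y$. The shift is not subnormal, because $L$ is a signed measure with a negative atom.

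**Example 6.3 (A cusp).** Assume now, after a rotation, that $\phi'(1)=0$. Then $\tilde f'(1)=0$ for all $f$, and we may define a variant of the local Dirichlet integral [12]:
$$
L(f)=\int\frac{\tilde f(t)-\tilde f(1)}{|t-1|^2}\,d\theta+\kappa\tilde f(1).
$$
For $P\in V_k$, put $h=(\tilde P-\tilde P(1))/(t-1)$. Then
$$
L(PP^*)=\|h\|_{L^2(\theta)}^2+2\operatorname{Re}\big(\overline{\tilde P(1)}\,I\big)+\kappa|\tilde P(1)|^2,
\qquad I=-\frac1{2\pi i}\oint_{|t|=1}\frac{h(t)}{t-1}\,dt .
$$
Since $h(1)=0$, the contour can be moved to a fixed smaller circle that encloses the zeros of $\beta$. Cauchy's formula for $\beta^kh$ then gives $|I|\le C\|h\|_{L^2(\theta)}$.

For $\kappa>C^2$, the form $L(PP^*)$ is therefore comparable to $\|h\|^2+|\tilde P(1)|^2$. Multiplication by any rational function with poles outside $\widehat Y$ is bounded for this norm. So the shift of $L$ is a $k$-hyponormal root with spectrum in $\widehat Y$.

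Suppose that $L$ were a compactly supported finite measure. Testing on multiples of $|z-\phi(1)|^2$ shows that, away from $\phi(1)$, it would be the image of $|t-1|^{-2}d\theta$. That image has infinite mass. Hence the shift is not subnormal, which completes the proof of Theorem 4.1(b).

**Example 6.4 (Optimality of the order).** Fix $r_1>\dots>r_\delta>r_{\delta+1}=1$. The map $z=t+1/t$ sends the circles $|t|=r_j$, $j\le\delta$, to nested ellipses. Their Schwarz functions are $S_j(t)=r_j^2/t+t/r_j^2$. The product of their equations is
$$
\rho_0(z,\zeta)=\prod_{j=1}^\delta\big(\zeta-S_j(t)\big)\big(\zeta-S_j(1/t)\big).
$$
Let $\Delta(z)$ be its discriminant in $\zeta$. For $P\in V_{2\delta-2}$, the functions
$$
\Phi_j(t)=\Delta(z)\,P(z,S_j(t))\big/\partial_\zeta\rho_0(z,S_j(t))
$$
are Laurent polynomials. The divided difference of $P(z,\cdot)$ at the $2\delta$ roots of $\rho_0$ vanishes, which says that $\sum_j(\Phi_j(t)+\Phi_j(1/t))=0$.

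Choose $t_0\in(r_2,r_1)$ such that $a=t_0+1/t_0$ satisfies $\Delta(a)\ne0$, and put $b=S_1(t_0)$. By the symmetry $t\mapsto1/t$,
$$
\sum_j\oint_{|t|=1}\frac{\Phi_j(t)}{z-a}\,\frac{dt}t=0.
$$
Move the $j$th contour to $|t|=r_j$. Only the first one crosses a pole, and the residue there is a nonzero constant times $P(a,b)$. So $|P(a,b)|$ is bounded by a constant times the $L^2$ norm of $P$ on the ellipses.

With $s=t_0/r_1$, we have $a+b=(r_1+1/r_1)(s+1/s)>2(r_1+1/r_1)$. The map $z\mapsto a+b-z$ therefore sends the nest to a second nest, separated from the first by a vertical line. The second nest controls $P(b,a)$ in the same way.

Let $Y$ be the union of the two nests and let $\rho$ be its equation. Then $\rho$ is reduced and has no circular factor, $c(Y)=2\delta$, and $\rho(a,b)=\rho(b,a)=0$. Put
$$
L(f)=\int_Yf\,|dz|+\varepsilon\big(f(a,b)+f(b,a)\big).
$$
For small $\varepsilon>0$, $L(PP^*)$ is comparable to $\int_Y|P|^2|dz|$ on $V_{2\delta-2}$. So the shift of $L$ is a $(2\delta-2)$-hyponormal root with spectrum in $\widehat Y$.

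Suppose that it were subnormal. Applying $L$ to multiples of $z-b$ would show that $f\mapsto f(a,b)$ is bounded for the supremum norm on a compact subset of $\mathbb C$. A bounded character is evaluation at a point $(\lambda,\bar\lambda)$, but $b\ne\bar a$. This completes the proof of Theorem 4.2.

The same construction works for every $k$ with the unit circle in place of the first nest, $0<a<1$ and $b=1/a$. Discs must therefore be excluded in Theorem 4.1(a) when $\rho$ is reducible.

## 7. Conclusion

On a real algebraic curve without circular components, the order of hyponormality needed for subnormality is bounded in terms of nesting alone. Without nesting, the single constraint proposed in [8] makes the complex hierarchy converge, and on compact irreducible curves the exceptions are exactly the noncircular quadrature domains. We have not classified equations with repeated factors, or nested or reducible curves with circular components. We also leave open the case of several variables that are not individually confined to curves.

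## Appendix A. First Lemma

**Lemma A.1.** *Let $U$ be a disc of radius $r$ centred at $\lambda_1$. Let $a:U^2\to\mathcal H$ and $b:U^2\to\mathbb C$ be holomorphic in the first variable and antiholomorphic in the second. If a holomorphic $\mathcal H$-valued germ $u$ at $\lambda_1$ satisfies*
$$
\langle u(\lambda),u(\mu)\rangle=\langle u(\lambda),a(\mu,\lambda)\rangle+\langle a(\lambda,\mu),u(\mu)\rangle+b(\lambda,\mu),
$$
*then it extends holomorphically to $U$.*

*Proof.* Take $\lambda_1=0$, and suppose that $u=\sum u_j\lambda^j$ has radius of convergence $\varepsilon<r$. The coefficient of $\lambda^j\bar\mu^j$ on the left is $\|u_j\|^2$. Each term on the right is holomorphic in $(\lambda,\bar\mu)$ on a bidisc with radii $\varepsilon$ and $r$, in some order. Cauchy's estimates give
$$
\varepsilon^{-2}=\limsup_j\|u_j\|^{2/j}\le(\varepsilon r)^{-1}.
$$
Hence $\varepsilon\ge r$, a contradiction. ∎

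## Appendix B. Second Lemma

The following is the finite-rank argument of [8]; see also [14].

**Lemma B.1.** *Let $L$ be a linear functional on $\mathbb C[z,\zeta]$ with $L(PP^*)\ge0$ for $P\in V_1$. Suppose that, for some nonzero $e\in\mathbb C[z]$, we have $L(|ep|^2)=0$ for all $p\in\mathbb C[z]$. Then $L$ is a finitely atomic positive measure.*

*Proof.* Use the form $\langle P,Q\rangle=L(PQ^*)$ on $V_1$. If $\|p\|=0$, then $\|zp\|^2=\langle p,\zeta zp\rangle=0$. So multiplication by $z$ induces an operator $T$ on the finite-dimensional quotient of $\mathbb C[z]$ by the null space. We have
$$
|\langle p,Tq\rangle|=|\langle\zeta p,q\rangle|\le\|Tp\|\,\|q\|,
$$
so $T^*T-TT^*\succcurlyeq0$. Its trace is zero, and hence $T$ is normal. The spectral theorem applied to $L(z^i\zeta^j)=\langle T^i1,T^j1\rangle$ gives the measure. ∎
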